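# MAXIMUM LIKELIHOOD ESTIMATION OF AN INCREASING GENERALIZED FAILURE RATE FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let \(G\) be a given distribution function with density \(g\), and let \(F\) be an unknown continuous distribution function whose generalized failure rate \(\gamma=f/gG^{-1}F\) is nondecreasing. The maximum likelihood estimator \((\hat F_n,\hat\gamma_n)\) is classical for uniform and exponential \(G\). In general no closed form is known, and the log-likelihood need not be concave. We treat every \(G\) satisfying two regularity conditions on \(gG^{-1}\). These hold for all log-concave densities and for the Student and Pareto families.

With no further assumption on \(F\), two bounds hold with probability at least \(1-Cn^{-2}\), where \(C\) depends on \(G\) alone. First, \(|\hat F_n(B)^{1/2}-F(B)^{1/2}|\le C(n^{-1}\log^3n)^{1/2}\) for all intervals \(B\). Second, at the \(i\)-th observation from either end, \(C\log^3n\le i\le n/2\), the estimator \(\hat\gamma_n\) equals Grenander's estimator for a transformed sample up to a relative error \(C(i^{-1}\log^3n)^{1/2}\).

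Chernoff's limit law follows wherever \(\gamma\) has a positive derivative. If \(\log\gamma-\theta F\) is nondecreasing for some \(\theta>0\), then \(\hat F_n\) is within \(O(n^{-2/3}\log^3n)\) of the empirical distribution function. Without the regularity conditions, convergence can be arbitrarily slow even for completely monotone \(g\).

*AMS subject classifications.* Primary 62G05; Secondary 62G20, 62N05.

*Key words and phrases:* Generalized failure rate function; convex ordering; maximum likelihood; isotonic regression; Chernoff's distribution; Kiefer–Wolfowitz theorem.

## 1. Introduction.

Let \(F\) and \(G\) have densities \(f\) and \(g\), and put \(q=gG^{-1}\). The *generalized failure rate function* (GFRF)
\[
\gamma(x)=f(x)/q(F(x))
\]
is the derivative of \(T=G^{-1}F\). It is nondecreasing exactly when \(F\) precedes \(G\) in the convex ordering of van Zwet (1964). Let \(\mathcal F_G\) be the class of continuous \(F\) for which \(T\) is convex on \(\{0<F<1\}\), and take \(\gamma\) to be the right derivative. Uniform \(G\) gives the increasing densities, and exponential \(G\) the increasing failure rates. The choice \(G(t)=t/(1+t)\) gives the distributions with increasing odds rate, which are the regular distributions of Myerson (1981).

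In the uniform and exponential cases the maximum likelihood estimator (MLE) over \(\mathcal F_G\) is an isotonic regression. See Grenander (1956) and Marshall and Proschan (1965) for its form, and Prakasa Rao (1969, 1970) for its limit law. The fitted distribution function was studied by Marshall (1970) and Kiefer and Wolfowitz (1976), with related results in Wang (1986) and Durot and Lopuhaä (2014).

For general \(G\) other estimators have been used. Barlow and van Zwet (1969) proposed isotonic estimators. Cheng (1979) proved strong convergence, asymptotic normality and a Berry–Esseen bound for a kernel estimator, which requires a bandwidth and does not use the ordering. Lando, Arab and Oliveira (2022) treat the odds rate by isotonic methods. To our knowledge, not even consistency of the MLE has been established when \(\log g\) is nonlinear.

Let \(X_1<\dots<X_n\) be the ordered sample. Put \(N=n-1\) and \(d_j=\Delta X_j\), where \(\Delta\) is the forward difference. The likelihood is \(\prod g(T(X_i))\gamma(X_i)\). Replacing \(T\) by its linear interpolant can only increase the first \(N\) slopes. The last factor \(\gamma(X_n)\) is unbounded, and we drop it as Marshall and Proschan do. Thus we maximize
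\[
L(t)=\prod_{i=1}^n g(t_i)\prod_{j=1}^N c_j,\qquad c_j=\Delta t_j/d_j,
\]
over all *feasible* \(t\), meaning that the \(t_i\) lie in the closed support of \(G\) and \(0<c_1\le\dots\le c_N\).

Let \(\hat t\) be any maximizer, and let \(\hat T\) be its linear interpolant, extended linearly to the left. Put \(\hat\gamma_n=\hat c_j\) on \([X_j,X_{j+1})\). Put \(\hat F_n=G\hat T\) to the left of \(X_n\), and \(\hat F_n=1\) from \(X_n\) on.

We shall compare \(\hat\gamma_n\) with two explicit step functions. The *isotonic fit* for positive weights \(a_j\) is
\[
c_i^\circ=\max_{\alpha\le i}\ \min_{\beta\ge i}\ \frac{\beta-\alpha+1}{a_\alpha+\dots+a_\beta}.\tag{1}
\]
The weights \(a_j=nq(j/n)d_j\), \(j\le N\), give the total time on test estimator \(\gamma_n^B\) of Barlow and van Zwet, equal to \(c_j^\circ\) on \([X_j,X_{j+1})\).

Next, let \(H\) be a primitive of \(q(F)\) on \(\{0<F<1\}\). The \(Z_i=H(X_i)\) form an ordered sample from the nondecreasing density \(\gamma H^{-1}\), whose support has a finite right endpoint \(Z_{n+1}\). The weights \(a_j=n\Delta Z_j\), \(j\le n\), give Grenander's estimator for this sample. We denote its value at \(H(x)\) by \(\gamma_n^*(x)\). It is not a statistic, but its behavior is well understood. This change of scale is the one underlying the total time on test transform; see also Westling and Carone (2020).

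In Section 2 we state the conditions on \(G\) and prove that, up to a logarithmic factor, \(\hat F_n\) is as accurate on every interval as the empirical measure. The bound is uniform over all of \(\mathcal F_G\), with no boundedness, smoothness or tail assumption on \(\gamma\). This is the main step. Stationarity equations alone do not locate the maximum of a nonconcave function, so we compare the likelihood globally with isotonic fits on \(O(\log n)\) segments of the sample.

In Section 3 we show, with the same uniformity, that away from the extreme observations \(\hat\gamma_n\) is close to \(\gamma_n^*\) and to \(\gamma_n^B\). We deduce rates of convergence and the limiting distribution. Section 4 contains a Kiefer–Wolfowitz theorem. Section 5 shows that the tail condition on \(G\) cannot be omitted.

## 2. On uniform convergence of the fitted distribution.

Write \(\ell=\log q\). We assume the following.

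**(A1)** The density \(g\) is positive on an open interval and vanishes outside its closure. The function \(q\) extends continuously to \([0,1]\) and is monotone near each end. At a finite endpoint, \(g\) is defined by continuity from inside.

**(A2)** The function \(\ell\) is locally absolutely continuous. For \(0<u\le1/3\), the supremum of \(|\ell'|\) and the total variation of \(\ell'\), on \([u,2u]\) and on \([1-2u,1-u]\), are at most \(C/u\).

The bound on \(|\ell'|\) is the condition of Csörgő and Révész (1978). It says that \(\ell\) is a Lipschitz function of \(\operatorname{logit}u\).

Both conditions hold if \(g\) is log-concave, since \(q\) is then concave. They also hold if \(g^s\) is convex for some \(s\in(-1,0)\), since \(q^{1+s}\) is then concave. This covers the normal, logistic, Laplace, Gumbel, Student (including Cauchy) and Pareto laws. Unimodality is not required.

Throughout Sections 2–4, (A1) and (A2) are in force and \(F\in\mathcal F_G\). Unless otherwise stated, constants depend only on \(G\), and \(n\) exceeds such a constant. Put
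\[
\Lambda=\log n,\qquad \varphi(k)=(k\Lambda)^{1/2}+\Lambda,\qquad i^*=\min(i,n+1-i).
\]
The letter \(J\) always denotes an interval of integers.

Let \(U_i=F(X_i)\), \(U_0=0\), \(U_{n+1}=1\), and \(E_j=n\Delta U_j\). Let \(\Omega_n\) be the event that
\[
\Big|\sum_{j\in J}(E_j-1)\Big|\le C_0\varphi(|J|)\ \text{ for all }J,\qquad \min_jE_j\ge n^{-3}.\tag{2}
\]
Bernstein's inequality for the binomial law and a union bound give \(P(\Omega_n)\ge1-Cn^{-2}\) for a suitable absolute \(C_0\). We work on \(\Omega_n\), where the arguments are deterministic.

For feasible \(t\) put \(v_i=G(t_i)\). By the mean value theorem, \(\Delta v_j=q(\xi_j)\Delta t_j\) for some \(\xi_j\in(v_j,v_{j+1})\). For the true vector \(t_i=T(X_i)\) we write \(\gamma_j\) and \(\zeta_j\) in place of \(c_j\) and \(\xi_j\).

The first lemma relates \(L\) to the product of spacings of Cheng and Amin (1983) and Ranneby (1984).

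**LEMMA 1.** *The maximum of \(L\) is attained. For feasible \(t\), the quantity*
\[
R(t)=\log L(t)+\sum\log d_j-\sum\log\Delta v_j
\]
*satisfies \(R(t)\le C\). If \(v_1\) and \(1-v_n\) are at least \(n^{-4}\), then also \(R(t)\ge-C\Lambda\).*

PROOF. We have \(R=\sum_1^n\ell(v_i)-\sum_1^N\ell(\xi_j)\), and the \(\xi_j\) interlace the \(v_i\). Hence \(R\) differs from \(\ell(v_1)\) by at most the variation of \(\ell\) on \([v_1,v_n]\). The lower bound follows from (A2).

By (A1) and the local bounded variation of \(\ell\), we can write \(\ell=\ell_1+\ell_2\). Here \(\ell_1\) has bounded variation on \([0,1]\), while \(\ell_2\le0\) is nondecreasing on \((0,1/2]\) and nonincreasing on \([1/2,1)\). The contribution of \(\ell_1\) to \(R\) is bounded. That of \(\ell_2\) is nonpositive: pair \(\xi_j\) with \(v_j\) if \(\xi_j\le1/2\), and with \(v_{j+1}\) otherwise. Thus \(R\le C\).

Consequently, on \(\{L\ge\varepsilon\}\) all \(\Delta v_j\) are bounded below, so \(t_2,\dots,t_{n-1}\) stay in a compact subset of the open support. Since \(g\) is monotone in the tails, \(|t|g(t)\to0\) as \(|t|\to\infty\). So \(t_1\) and \(t_n\) are bounded as well, and the set is compact. □

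**LEMMA 2.** *Let \(c^\circ\) be the isotonic fit for weights \(a_j\), and put \(w_j=a_jc_j^\circ\). Suppose that for some positive nondecreasing sequence \(b_j\) the numbers \(e_j=a_jb_j\) satisfy \(|\sum_J(e_j-1)|\le C'\varphi(|J|)\) for all \(J\). Then*
\[
\Big|\sum_{j\in J}(w_j-1)\Big|\le C\varphi(|J|)\quad\text{for all }J,\tag{3}
\]
*where \(C\) depends only on \(C'\).*

PROOF. We use the standard characterization of (1) (Barlow et al., 1972):
\[
D_i:=\sum_{j\le i}(1-w_j)\ge0,\quad\text{with equality at the end of every block.}\tag{4}
\]
A *block* is a maximal interval on which the fit is constant. Whole blocks contribute nothing to (3), so we may assume that \(J\) lies in a single block. Number this block from 1.

On the block, \(w_j/e_j\) is nonincreasing. Hence the indices with \(w_j>e_j\) form an initial stretch. Let \(h\) be the larger of \(|J|\) and a large multiple of \(\Lambda\). Since \(\sum_{j\le i}w_j\le i\) for every \(i\),
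\[
\sum_{j\le h}(w_j-e_j)_+\le C'\varphi(h).
\]
If the block extends beyond \(h\), then \(\sum_{j\le h}e_j\ge h/2\), and monotonicity gives \((w_j/e_j-1)_+\le2C'\varphi(h)/h\) for \(j>h\). Since \(\sum_Je_j\le2h\), we obtain
\[
\sum_J(w_j-e_j)_+\le5C'\varphi(h)\le C\varphi(|J|).
\]
The negative parts are bounded in the same way from the right end of the block. □

We now divide the sample. The *nodes* are \(1\), \(n\), and the numbers \(2^p\) and \(n+1-2^p\) with \(\Lambda^2\le2^p\le n/4\). Consecutive nodes \(\alpha<\beta\) determine a *segment* \(I=\{\alpha,\dots,\beta-1\}\) of length \(k=\beta-\alpha\). There are \(O(\Lambda)\) segments. The two *outer* segments have \(k\asymp\Lambda^2\). The others are *inner*; they satisfy \(k\ge\Lambda^2\) and \(j^*\asymp k\) for \(j\in I\).

On each inner segment separately, let \(c^\circ\) be the isotonic fit for the weights
\[
a_j=nq(\zeta_j)d_j=E_j/\gamma_j,
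\]
and define \(w_j\) and \(D_j\) as in Lemma 2. On the outer segments put \(w_j=1\). Then \(\sum_Iw_j=k\) on every segment, so (3) holds for all \(J\subset\{1,\dots,N\}\).

For feasible \(t\) put \(p_I=v_\beta-v_\alpha\) and \(\pi_j=\Delta v_j/p_I\) for \(j\in I\). Define
\[
S_I=\sum_{j\in I}\log(k\pi_j),\qquad K_I=\sum_{j\in I}w_j\log\frac{w_j}{k\pi_j},\qquad Q=\sum_Ik\log\frac{k}{Np_I}.
\]
Then \(K_I\ge0\), \(Q\ge0\), and
\[
\sum_{j=1}^N\log(N\Delta v_j)=\sum_IS_I-Q,\qquad \sum_{j=1}^Nw_j\log\frac{w_j}{N\Delta v_j}=\sum_IK_I+Q.\tag{5}
\]
On the outer segments \(S_I=-K_I\). At each node \(i\ne1,n\), put \(u_i=(i-1)/N\) and \(x_i=\operatorname{logit}v_i-\operatorname{logit}u_i\).

The next lemma holds for all feasible \(t\), however far from the truth.

**LEMMA 3.** *For each inner segment there is a number \(s_I\), not depending on \(t\), such that every feasible \(t\) satisfies*
\[
\Big|S_I-s_I+K_I+\sum_{j=\alpha}^{\beta-2}D_j\log\frac{c_{j+1}}{c_j}\Big|\le\tfrac12K_I+C\Lambda+C(k\Lambda)^{1/2}(|x_\alpha|+|x_\beta|).
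\]

PROOF. Since \(\Delta v_j=q(\xi_j)c_jd_j\) and \(\sum_I(1-w_j)=0\),
\[
S_I+K_I=\sum w_j\log w_j+\sum(1-w_j)\{\log d_j+\log c_j+\ell(\xi_j)\}.
\]
Summation by parts turns \(\sum(1-w_j)\log c_j\) into \(-\sum D_j\log(c_{j+1}/c_j)\). It remains to approximate \(M=\sum(1-w_j)\ell(\xi_j)\) by a number free of \(t\). Summation by parts and (3) give, for any sequence \(h_j\),
\[
\Big|\sum_I(1-w_j)h_j\Big|\le C(k\Lambda)^{1/2}\sum|\Delta h_j|.\tag{6}
\]

For \(0\le y\le1\) let
\[
\lambda(y)=\ell(v_\alpha+p_Iy),\qquad \lambda_0(y)=\ell(u_\alpha+ky/N).
\]
Let \(y_j\) and \(z_j\) be the partial sums of \(\pi_j\) and of \(w_j/k\) along \(I\). Then \(\ell(\xi_j)=\lambda(\eta_j)\) with \(y_j-\pi_j\le\eta_j\le y_j\). By (A2), the supremum and the variation of \(\lambda_0'\) are bounded by \(C\) on a fixed neighborhood of \([0,1]\). We make three replacements in \(M\).

*First, replace \(\lambda\) by \(\lambda_0\).* Put \(x=|x_\alpha|+|x_\beta|\). We claim that the variation of \(\lambda-\lambda_0\) is at most \(Cx\). If \(x\) is below a small constant, then \(\lambda\) is \(\lambda_0\) composed with an affine map within \(Cx\) of the identity, and the bounds on \(\lambda_0'\) give \(\int_0^1|\lambda'-\lambda_0'|\le Cx\). Otherwise the claim holds because the variation of \(\lambda\) is at most
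\[
C(\operatorname{logit}v_\beta-\operatorname{logit}v_\alpha)\le C(1+x).
\]
By (6), this replacement costs at most \(C(k\Lambda)^{1/2}x\).

*Second, replace \(\eta_j\) by \(y_j\).* This costs at most \(C\sum|1-w_j|\pi_j\le C\Lambda\).

*Third, replace \(y_j\) by \(z_j\).* Put \(V=\sum|\pi_j-w_j/k|\). We claim that the sequence \(\lambda_0(y_j)-\lambda_0(z_j)\) has variation at most \(CV\). Up to an affine function with bounded slope, \(\lambda_0\) is a signed mixture, of bounded mass, of the functions \((y-a)_+\). So it suffices to treat one such function.

Interpolate \(y_j\) and \(z_j\) linearly in \(j\). The range on which both exceed \(a\) contributes at most \(V\). The interval on which exactly one exceeds \(a\) contributes at most \(\max|y_j-z_j|\le V\). This proves the claim.

Pinsker's inequality gives \(V\le(2K_I/k)^{1/2}\). By (6), the third replacement therefore costs at most \(C(\Lambda K_I)^{1/2}\le\frac12K_I+C\Lambda\). The resulting sum \(\sum(1-w_j)\lambda_0(z_j)\) is free of \(t\). □

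The fits on different segments need not join into a convex function. We now correct this at a small cost in likelihood.

**LEMMA 4.** *There is a feasible \(t\), equal to \(T(X_i)\) at every node \(i\), for which*
\[
\sum_{j=1}^N\log(N\Delta v_j)\ge\sum_{I\ \mathrm{inner}}s_I-C\Lambda^3.
\]

PROOF. On the outer segments take \(c_j=\gamma_j\). By (2), \(S_I\ge-C\Lambda^3\) there.

Fix an inner segment and number its elements \(1,\dots,k\). Let \(c_j\) be \(e^\mu c_j^\circ\) truncated to the interval \([\gamma_1,\gamma_k]\). By continuity, \(\mu\) can be chosen so that \(\sum c_jd_j=\sum\gamma_jd_j\). On each segment the slopes are nondecreasing and lie within the range of the true slopes. So they define a feasible \(t\) that agrees with \(T\) at the nodes. Moreover \(c\) is constant on the blocks of \(c^\circ\), so the sum involving \(D_j\) in Lemma 3 vanishes. We show that \(K_I\le C\Lambda^2\).

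Put \(q_I=q(u_\alpha)\) and \(\omega_j=q_I/q(\zeta_j)\). Then
\[
nq_I\gamma_jd_j=\omega_jE_j,\qquad nq_Ic_j^\circ d_j=\omega_jw_j.
\]
By (A2), \(\omega_j\asymp1\) and the sequence \(\omega_j\) has variation at most \(C\). Hence (2), (3) and summation by parts give
\[
\Big|\sum_J\omega_j(w_j-E_j)\Big|\le C\varphi(|J|).\tag{7}
\]

The sequence \(r_j=\log(c_j/c_j^\circ)\) is nonincreasing. For each \(j\) there is a \(j'\ge j\) with
\[
r_{j'}=r_j,\qquad \sum_{l\le j'}c_ld_l\le\sum_{l\le j'}\gamma_ld_l.\tag{8}
\]
To see this, distinguish three cases.

- If \(e^\mu c_j^\circ\le\gamma_1\), take \(j'=j\). All slopes up to \(j\) equal \(\gamma_1\).
- If \(e^\mu c_j^\circ\ge\gamma_k\), take \(j'=j\). All later slopes equal \(\gamma_k\), and the two totals agree.
- Otherwise take the last \(j'\) with \(e^\mu c_{j'}^\circ<\gamma_k\). Then \(r_{j'}=r_j=\mu\), and again all later slopes equal \(\gamma_k\).

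From (8) and the monotonicity of \(r\),
\[
e^{r_j}\sum_{l\le j'}\omega_lw_l\le\sum_{l\le j'}\omega_lE_l.
\]
Let \(j_0\) be a large multiple of \(\Lambda\). By (7), \(r_j\le C(\Lambda/j)^{1/2}\) for \(j\ge j_0\). Also \(r_1\le C\Lambda\), because (1) gives \(w_1\ge E_1/\max E_l\ge n^{-4}\). The same argument from the right end gives \(r_j\ge-C\{\Lambda/(k+1-j)\}^{1/2}\) for \(k+1-j\ge j_0\), and \(r_k\ge\log(E_k/Ck)\ge-C\Lambda\).

The sum of \(w_je^{r_j}\) over the first \(j_0\) indices is at most \(C\Lambda\). This is (8) if \(j_0\) falls under one of the first two cases. In the third case it follows from \(c_l\le\max(\gamma_l,e^\mu c_l^\circ)\) and \(\mu=r_{j_0}\le C\). The same bound holds over the last \(j_0\) indices, where \(r_j\le C\).

Write \(\chi(z)=e^z-1-z\). Grouping the remaining indices dyadically by their distance from the ends of the segment, and using (3), we obtain
\[
\sum w_j|e^{r_j}-1|\le C(k\Lambda)^{1/2},\qquad \sum w_j\chi(r_j)\le C\Lambda^2.\tag{9}
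\]
By (7) and (9), \(|t_j-T(X_j)|\le C(k\Lambda)^{1/2}/(nq_I)\) throughout the segment. Both points lie in an interval on which \(g\asymp q_I\). Therefore \(|\xi_j-\zeta_j|\le C(k\Lambda)^{1/2}/n\), and
\[
\varepsilon_j:=\ell(\xi_j)-\ell(\zeta_j)=O((\Lambda/k)^{1/2}).
\]
Now \(n\Delta v_j=w_je^{r_j+\varepsilon_j}\). Using \(\log y\le y-1\) and then (9),
\[
K_I\le\sum w_j\chi(r_j+\varepsilon_j)=\sum w_j\{\chi(r_j)+\chi(\varepsilon_j)+(e^{r_j}-1)(e^{\varepsilon_j}-1)\}\le C\Lambda^2.
\]

At the nodes \(v_i=U_i\), so \(|x_i|\le C(\Lambda/i^*)^{1/2}\). Lemma 3 now gives \(S_I\ge s_I-C\Lambda^2\). Finally, by (2),
\[
Q=\sum_Ik\,\chi(\log(Np_I/k))+N(U_1+1-U_n)\le C\Lambda^2.
\]
Summing over the \(O(\Lambda)\) segments in (5) completes the proof. □

**THEOREM 1.** *Assume (A1) and (A2). There is a constant \(C\), depending only on \(G\), such that for every \(F\in\mathcal F_G\), with probability at least \(1-Cn^{-2}\), every MLE satisfies*
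\[
\sup_B|\hat F_n(B)^{1/2}-F(B)^{1/2}|\le C(n^{-1}\log^3n)^{1/2},
\]
*where \(B\) ranges over all intervals. In particular, \(\sup_x|\hat F_n(x)-F(x)|=O(n^{-1/2}\log^{3/2}n)\) with probability one.*

PROOF. Evaluate all quantities at \(\hat t\). By Lemma 1, the inequality of Lemma 4 holds for \(\hat t\) too, with a larger constant. In Lemma 3 the sum involving \(D_j\) is nonnegative. Thus (5) gives
\[
\tfrac12\sum_IK_I+Q\le C\Lambda^3+C\sum_i(i^*\Lambda)^{1/2}|x_i|,\tag{10}
\]
the last sum being over the nodes other than \(1\) and \(n\).

Merge the segments on either side of such a node \(i\). By the log-sum inequality, \(Q/N\) is at least the Kullback–Leibler divergence of the Bernoulli laws with parameters \(u_i\) and \(v_i\). This equals
\[
\log(1-u_i+u_ie^{x_i})-u_ix_i.
\]
As a function of \(x_i\) it is convex and vanishes to second order at 0. Its second derivative is at least \(u_i(1-u_i)/e\) on \([-1,1]\). Hence \(i^*\min(x_i^2,|x_i|)\le CQ\), and
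\[
|x_i|\le C\{(Q/i^*)^{1/2}+Q/i^*\}.
\]
There are \(O(\Lambda)\) nodes, and \(\sum_i(i^*)^{-1/2}\le C/\Lambda\). So the last term of (10) is at most \(C\Lambda^{3/2}Q^{1/2}+C\Lambda^{-1/2}Q\). It follows that \(\sum K_I+Q\le C\Lambda^3\).

Use the second identity in (5) and the inequality \(w\log(w/y)-w+y\ge(w^{1/2}-y^{1/2})^2\). This gives
\[
\sum_j\{(N\Delta\hat v_j)^{1/2}-w_j^{1/2}\}^2+N(\hat v_1+1-\hat v_n)\le C\Lambda^3.
\]
By the triangle inequality and (3), for all \(J\),
\[
\Big|\Big(\sum_Jn\Delta\hat v_j\Big)^{1/2}-|J|^{1/2}\Big|\le C\Lambda^{3/2},\qquad n(\hat v_1+1-\hat v_n)\le C\Lambda^3.\tag{11}
\]
By (2), the same bounds hold with \(U\) in place of \(\hat v\).

The observations cut the line into \(n+1\) cells. An interval \(B\) consists of whole cells and at most two partial ones, and each cell has mass at most \(C\Lambda^3/n\) under both \(\hat F_n\) and \(F\). This proves the inequality. The last assertion follows from the Borel–Cantelli lemma. □

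**REMARKS.** (1) Conditions (A1) and (A2) are invariant under reflection. All results therefore have counterparts for nonincreasing \(\gamma\).

(2) If \(g\) is log-concave, \(\log L\) is concave in \(t\). If \(g(t)=a(1+t)^{-a-1}\) on \([0,\infty)\), then \(\hat t_1=0\), and with this value \(\log L\) is concave in the variables \(\log c_j\). In these cases, which include the odds rate, the MLE solves a concave program. We make no claim about computation or uniqueness in general.

## 3. Limiting distribution.

Once the maximum has been located, the stationarity equations become useful. They show that \(\hat c\) satisfies the characterization (4), with weights that depend on \(\hat t\). Put
\[
\delta_i=(\Lambda^3/i^*)^{1/2},\qquad h_i=\lfloor i^*/4\rfloor,\qquad \mathcal N_i=\{j:|j-i|\le2h_i\}.
\]
We consider indices with \(i^*\ge C_1\Lambda^3\), where \(C_1\) is large enough to make \(\delta_i\) small. By (2) and (11), for \(j\in\mathcal N_i\) the points \(\hat v_j\), \(\hat v_{j+1}\), \(U_j\) and \(U_{j+1}\) are within \(C\delta_ii^*/n\) of \(j/n\). By (A2),
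\[
q(u)=q(j/n)\{1+O(\delta_i)\}\quad\text{for }u\in[\hat v_j,\hat v_{j+1}]\cup[U_j,U_{j+1}],\ j\in\mathcal N_i.\tag{12}
\]

**LEMMA 5.** *There are numbers \(A_1,\dots,A_N\) with the following properties.*

(i) *For \(2\le j\le N\), \(A_j-A_{j-1}\) lies between the one-sided limits of \(q'\) at \(\hat v_j\).*

(ii) *The sums \(P_i=\sum_{j\le i}(1-A_j\Delta\hat t_j)\) are nonnegative and vanish at the end of every block of \(\hat c\).*

(iii) *If \(i^*\ge C_1\Lambda^3\) and a block of \(\hat c\) ends within \(h_i\) of \(i\), then \(A_j=nq(j/n)\{1+O(\delta_i)\}\) on \(\mathcal N_i\).*

PROOF. Hold \(\hat t_1\) and \(\hat t_n\) fixed. The function \(\log L\) is locally Lipschitz in the other coordinates, and the constraints \(c_{j+1}-c_j\ge0\) are linear. Also \((\log g)'=q'(G)\). The multiplier rule for Lipschitz functions on a convex set (Clarke, 1983, Section 2.4) gives numbers \(\mu_j\ge0\), with \(\mu_0=\mu_N=0\) and \(\mu_j(\hat c_{j+1}-\hat c_j)=0\), such that
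\[
A_j=(1/\hat c_j+\mu_{j-1}-\mu_j)/d_j
\]
satisfies (i). Then \(P_j=\mu_j\hat c_j\), which proves (ii).

For (iii), write \(\delta=\delta_i\), \(h=h_i\) and \(\bar q=q(i/n)\). On the relevant range \(q\asymp\bar q\), and the variation of \(q'\) is at most \(Cn\bar q/i^*\). By (i), each increment of \(A_j-nq(j/n)\) is bounded by the oscillation of \(q'\) on an interval of length \(C\delta i^*/n\) about \(j/n\). A given point lies in at most \(C\delta i^*\) of these intervals. Therefore, for some number \(\kappa\),
\[
A_j=nq(j/n)+\kappa+O(\delta n\bar q)\quad\text{on }\mathcal N_i.
\]
Suppose that a block ends at \(e\), where \(|e-i|\le h\). By (ii),
\[
\sum_{j=e+1}^{e+h}A_j\Delta\hat t_j\le h\le\sum_{j=e-h+1}^{e}A_j\Delta\hat t_j.
\]
Over either range, (11) and (12) give \(\sum nq(j/n)\Delta\hat t_j=h\{1+O(\delta)\}\) and \(\sum\Delta\hat t_j\asymp h/(n\bar q)\). The two inequalities thus bound \(\kappa\) from above and from below, and \(\kappa=O(\delta n\bar q)\). □

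**THEOREM 2.** *Assume (A1) and (A2). There are constants \(C\) and \(C_1\), depending only on \(G\), such that for every \(F\in\mathcal F_G\), with probability at least \(1-Cn^{-2}\), every MLE satisfies*
\[
\Big|\frac{\hat\gamma_n(x)}{\gamma_n^*(x)}-1\Big|\le C\Big(\frac{\log^3n}{i^*}\Big)^{1/2}\quad\text{whenever }X_i\le x<X_{i+1}\text{ and }i^*\ge C_1\log^3n.
\]
*For each \(\varepsilon>0\), the same bound holds for \(\gamma_n^B\) in place of \(\gamma_n^*\), with probability at least \(1-\varepsilon-Cn^{-2}\) and with constants depending also on \(\varepsilon\).*

PROOF. Let \(c^\circ\) now denote either of the two isotonic fits to the whole sample, with weights \(a_j\) and \(w_j=a_jc_j^\circ\). We first check that Lemma 2 applies.

For \(\gamma_n^*\), take \(b_j=\Delta U_j/\Delta Z_j\). This sequence is nondecreasing, and \(e_j=E_j\).

For \(\gamma_n^B\), take \(b_j=\gamma_j\), so that \(e_j=E_jq(j/n)/q(\zeta_j)\). With probability at least \(1-\varepsilon\), all the ratios \(nU_j/j\) and \(n(1-U_j)/(n+1-j)\) lie between two positive constants depending on \(\varepsilon\) (Shorack and Wellner, 1986, Chapter 10). Then (2) and (A2) give
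\[
|e_j-E_j|\le CE_j\min\{1,(\Lambda/j^*)^{1/2}\}.
\]
Grouping by the dyadic size of \(j^*\), we obtain \(\sum_J|e_j-E_j|\le C\varphi(|J|)\).

Thus (3) holds in both cases. Fix \(i\), and write \(\delta=\delta_i\) and \(h=h_i\). By (12), in both cases
\[
a_j=nq(j/n)d_j\{1+O(\delta)\},\qquad a_j\hat c_j=n\Delta\hat v_j\{1+O(\delta)\}\quad\text{on }\mathcal N_i.\tag{13}
\]

Put \(\rho=\hat c_i/c_i^\circ\). Let \(J\) run from the beginning of the block of \(\hat c\) containing \(i\) to the end of the block of \(c^\circ\) containing \(i\). By monotonicity, \(\hat c_j\ge\rho c_j^\circ\) on \(J\).

If \(|J|\ge h\), sum the inequality \(a_j\hat c_j\ge\rho w_j\) over a subinterval of \(J\) of length \(h\) containing \(i\). By (3), (11) and (13), \(\rho\le1+C\delta\).

If \(|J|<h\), then Lemma 5(iii) applies. Together with (13), Lemma 5(ii) and (4), it gives
\[
(1-C\delta)\rho\sum_Jw_j\le\sum_JA_j\Delta\hat t_j\le|J|\le\sum_Jw_j.
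\]
Again \(\rho\le1+C\delta\).

For the lower bound, let \(J\) run from the beginning of the block of \(c^\circ\) to the end of the block of \(\hat c\). The inequalities in both cases are reversed, and \(\rho\ge1-C\delta\). □

The next corollary gives local and global rates, still with no smoothness assumption on \(\gamma\).

**COROLLARY 1.** *Assume (A1) and (A2), and let \(F\in\mathcal F_G\). With probability at least \(1-Cn^{-2}\) the following hold.*

(i) *Simultaneously for all \(i\) and \(m\) with \(i^*\ge C_1\Lambda^3\) and \(C_1\Lambda\le m<i^*\),*
\[
e^{-\eta}\gamma(X_{i-m})\le\hat\gamma_n(X_i)\le e^{\eta}\gamma(X_{i+m}),\qquad \eta=C\{(\Lambda/m)^{1/2}+\delta_i\}.
\]

(ii) *If \(V=\log\{\gamma(X_n)/\gamma(X_1)\}\) and \(k\) is the number of distinct values among the \(\gamma(X_i)\), then*
\[
\frac1n\sum_{i=1}^{N}\min\Big\{1,\log^2\frac{\hat\gamma_n(X_i)}{\gamma(X_i)}\Big\}\le C\min\Big\{\Big(\frac{V\Lambda}{n}\Big)^{2/3},\frac{k\Lambda^2}{n}\Big\}+\frac{C\Lambda^4}{n}.
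\]

PROOF. The weights of \(\gamma_n^*\) are \(E_j/b_j\), where \(b_j\) is an average of \(\gamma\) over the \(j\)-th cell. In (1), take \(\beta=i+m-1\) for an upper bound and \(\alpha=i-m\) for a lower bound. Then (2) and Theorem 2 give (i).

For \(0<\varepsilon\le1\), apply (i) with \(m=\lceil C\Lambda/\varepsilon^2\rceil\). The logarithmic error at \(X_i\) can exceed \(\varepsilon\) only if
\[
i^*\le C\Lambda^3/\varepsilon^2\quad\text{or}\quad\log\{\gamma(X_{i+m})/\gamma(X_{i-m})\}>\varepsilon/2.
\]
The second alternative holds for at most \(\min(4mV/\varepsilon,2mk)\) indices. Cap the total count at \(n\) and integrate against \(2\varepsilon\,d\varepsilon\) to obtain (ii). □

**THEOREM 3.** *Assume (A1) and (A2), and let \(F\in\mathcal F_G\). Suppose that \(0<F(x_0)<1\) and that \(\gamma\) is differentiable at \(x_0\), with \(\gamma'(x_0)>0\). Then*
\[
n^{1/3}\{\hat\gamma_n(x_0)-\gamma(x_0)\}\ \xrightarrow{d}\ \Big\{\frac{4\gamma(x_0)\gamma'(x_0)}{gG^{-1}F(x_0)}\Big\}^{1/3}\operatorname*{argmax}_{s}\{W(s)-s^2\},
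\]
*where \(W\) is standard two-sided Brownian motion.*

PROOF. Suppose a monotone density \(\psi\) is positive and has a nonzero derivative at an interior point \(z_0\). By Prakasa Rao (1969), \(n^{1/3}\) times the error of Grenander's estimator at \(z_0\) converges in distribution to \(|4\psi(z_0)\psi'(z_0)|^{1/3}\) times the above argmax.

Take \(\psi=\gamma H^{-1}\) and \(z_0=H(x_0)\), so that \(\psi'(z_0)=\gamma'(x_0)/q(F(x_0))\). This gives the stated limit for \(\gamma_n^*(x_0)\). By Theorem 2, \(\hat\gamma_n(x_0)-\gamma_n^*(x_0)=O_P(n^{-1/2}\Lambda^{3/2})\), which is negligible. □

**REMARK.** Suppose that \(\gamma\) is Lipschitz near a compact subset of \(\{0<F<1\}\). Corollary 1(i), with \(m\asymp n^{2/3}\Lambda^{1/3}\), gives the uniform rate \(O((n^{-1}\log n)^{1/3})\) on that set with probability one. No bandwidth is involved. We do not claim that the powers of \(\log n\) in Theorems 1, 2 and 4 are best possible.

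## 4. On the distance from the empirical distribution.

Let \(F_n\) be the empirical distribution function. When \(\gamma\) increases at a definite rate, \(\hat F_n\) is much closer to \(F_n\) than either is to \(F\).

**THEOREM 4.** *Assume (A1) and (A2), and let \(F\in\mathcal F_G\). Suppose that \(\log\gamma-\theta F\) is nondecreasing on \(\{0<F<1\}\) for some \(\theta>0\). Then, with probability at least \(1-Cn^{-2}\),*
\[
\sup_x|\hat F_n(x)-F_n(x)|\le Cn^{-2/3}\log^3n,
\]
*where \(C\) depends only on \(G\) and \(\theta\). Consequently \(n^{1/2}(\hat F_n-F)\) has the same Brownian bridge limit as \(n^{1/2}(F_n-F)\).*

PROOF. We first bound the block lengths. Let \(i^*\ge C_1\Lambda^3\), and suppose that \(\hat c\) is constant on \(3k\) consecutive indices in \(\mathcal N_i\), with \(k\ge n^{2/3}\). By (12),
\[
n\Delta\hat v_j=E_j(\hat c_j/\gamma_j)\{1+O(\delta_i)\}.
\]
Sum this over the first third and over the last third of these indices. By (2) and (11), \(\log\gamma_j\) increases by at most \(C\Lambda^{3/2}k^{-1/2}\) from the end of the first third to the beginning of the last. By hypothesis it increases by at least \(\theta k/(2n)\). Hence \(3k\le k_0:=C\Lambda n^{2/3}\).

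Put \(m=\lceil16k_0\rceil\). For each \(i\) with \(i^*\ge m\), a block ends within \(2k_0\le h_i\) of \(i\). Lemma 5(iii) and (12) then give \(A_j\Delta\hat t_j=n\Delta\hat v_j\{1+O(\delta_i)\}\) on \(\mathcal N_i\). Summing from the end of that block and using (11), we get
\[
0\le P_i\le C\Lambda^{3/2}k_0^{1/2}\le C\Gamma,\qquad \Gamma:=\Lambda^2n^{1/3}.\tag{14}
\]

In the rest of the proof all indices satisfy \(j^*\ge m\). Put \(B_j=A_j/q(\hat v_{j+1})\). Let \(\bar\ell_j\) be the average of \(\ell'(G)\) over \([\hat t_j,\hat t_{j+1}]\), and let
\[
\tilde\ell_j=(A_j-A_{j-1})/q(\hat v_j).
\]
By Lemma 5(i), \(\tilde\ell_j\) lies between the one-sided limits of \(\ell'\) at \(\hat v_j\). Since \((1/g)'=-\ell'(G)\),
\[
B_j-B_{j-1}=\tilde\ell_j-A_j\Delta\hat t_j\,\bar\ell_j=(\tilde\ell_j-\bar\ell_j)+(P_j-P_{j-1})\bar\ell_j.
\]
Between the middle index and \(j\), the supremum and the variation of \(\ell'\) are at most \(Cn/j^*\). Summation by parts and (14) give
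\[
|B_j-B|\le C\Gamma n/j^*,\qquad B:=B_{\lfloor n/2\rfloor}.
\]
By (11), it follows that \(\sum|B_j-B|\Delta\hat v_j\le C\Gamma\Lambda\).

Also \(B_j\Delta\hat v_j=A_j\Delta\hat t_j\,q(\xi_j)/q(\hat v_{j+1})\). Here \(0<A_j\Delta\hat t_j\le C\Lambda^3\), and the variation of \(\ell\) over the whole range is \(O(\Lambda)\). Hence
\[
\sum|B_j\Delta\hat v_j-A_j\Delta\hat t_j|\le C\Lambda^4.
\]
Combining these bounds with (14), we obtain
\[
i-m=B(\hat v_i-\hat v_m)+O(\Gamma\Lambda)\quad\text{for }i^*\ge m.
\]

Thus \(n\hat v_i-i\) is within \(C\Gamma\Lambda\) of an affine function of \(\hat v_i\) on this range. By (11), \(|n\hat v_i-i|\le C\Gamma\) whenever \(i^*\le m\), and in particular at both ends of the range. So \(|n\hat v_i-i|\le C\Gamma\Lambda\) for all \(i\), and the theorem follows by monotonicity. □

## 5. An irregular reference distribution.

Smoothness of \(g\) does not suffice for the preceding results. A very heavy tail can prevent the MLE from using part of the mass of \(G\).

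**THEOREM 5.** *Let \(r_n\to0\). There is a \(G\) on \([0,\infty)\), with a bounded completely monotone density satisfying (A1), for which the following holds. The uniform distribution \(F\) on \((0,1)\) belongs to \(\mathcal F_G\), the MLE exists, and under sampling from \(F\),*
\[
\limsup_{n\to\infty}P\Big(\sup_x|\hat F_n(x)-F(x)|\ge r_n\Big)=1.
\]

PROOF. For numbers \(1=R_1<R_2<\cdots\) to be chosen, put
\[
g=\sum_{l\ge1}2^{-l}g_l,\qquad g_l(t)=R_l^{-1}\int_{\exp(-R_l)}^1e^{-st}\,ds.
\]
Each \(g_l\) is a density, and \(g_l(t)\le1/R_l\) and \(tg_l(t)\le1/R_l\). Since \(g\) is decreasing, \(G^{-1}\) is convex and \(F\in\mathcal F_G\). The existence proof in Lemma 1 uses only (A1) and the local bounded variation of \(\ell\), so it applies.

For feasible \(t\) we have \(g(t_1)\le1\) and \(g(t_{j+1})\Delta t_j\le1\). Hence
\[
L(t)\prod d_j\le t_ng(t_n).
\]
On \(\Omega_n\), the feasible vector \(t_i=X_i\) gives
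\[
L(t)\prod d_j\ge\{g_1(1)/2\}^nn^{-4n}>e^{-n^2}
\]
for large \(n\). So \(\hat t_ng(\hat t_n)>e^{-n^2}\) on \(\Omega_n\).

Suppose that \(R_1,\dots,R_k\) have been chosen. Take \(n_k>n_{k-1}\) so large that \(r_{n_k}\le2^{-k-2}\) and that \(1-X_{n_k}\le2^{-k-2}\) on \(\Omega_{n_k}\). Choose \(y_k\) so that
\[
t\sum_{l\le k}2^{-l}g_l(t)<\tfrac12e^{-n_k^2}\quad\text{for }t>y_k.
\]
Then choose \(R_{k+1}>\max(R_k,\,2y_k,\,2e^{n_k^2})\).

It follows that \(tg(t)<e^{-n_k^2}\) for \(t>y_k\), while
\[
1-G(y_k)\ge\sum_{l>k}2^{-l}(1-y_k/R_l)\ge2^{-k-1}.
\]
For \(n=n_k\), on \(\Omega_n\), we therefore have \(\hat t_n\le y_k\). Hence \(F(X_n)-\hat F_n(X_n-)\ge2^{-k-2}\ge r_n\). □
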